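\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\IF}{IF}
\DeclareMathOperator{\Err}{Err}

\title{The price of a common criterion in robust estimation\\
of structured covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structured covariance matrix is usually estimated by optimizing one
criterion, the same for all structures, over the matrices that have the
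structure. We show that this has an unavoidable cost in robustness.
First, every smooth, equivariant and Fisher consistent method that is coherent
across nested linear structures has an influence function that is a projection
of radial type. At the normal random intercept model in dimension $k$, the
usual information identity then forces a gross error sensitivity for shape of
at least $k$, whereas a ratio of medians stays below $5$.
Second, giving up smoothness does not remove the loss. Take $n\ge k^2$ centered
normal observations, with $k$ large and a fraction $n^{-1/2}$ of outliers.
In some two-parameter structure, for which the rate $1/\sqrt n$ is attainable,
any given criterion fails with probability at least $1/5$ to prefer the true
matrix to one at a distance of order $(\log k)/\sqrt n$.
The factor $\log k$ is sharp: as $n\to\infty$, a single criterion attains it for
all linear structures.
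Third, for a fixed outlier fraction $\eps\le1/2$ and $k/n$ sufficiently large,
every affine invariant criterion fails with probability at least $\eps/4$
against an alternative at any prescribed distance. The likelihood of a single
observation already achieves this order against distant alternatives.
The lower bounds extend to local minimizers of invariant criteria and to
variances computed from any unstructured estimator.
\end{abstract}

\section{Introduction}
Models for repeated measurements often specify that the covariance matrix
$\Sigma$ of a $k$-variate observation lies in a known linear space $\cL$ of
symmetric matrices. Its dimension $\ell$, the number of variance components,
may be far smaller than $k$. The standard way to use this information is to
choose a criterion that measures how well a positive definite matrix fits the
data, and to optimize it over $\cL$. The criterion itself does not depend on
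$\cL$. Maximum likelihood works in this way. M-estimators, S-estimators, trimmed
likelihoods and many minimum distance estimators follow the same pattern, with a
robust criterion in place of the likelihood.

For a large class of such estimators $V_n$ at elliptical distributions,
Lopuha\"a~\cite{lop24} found that the limiting variance of
$\sqrt n\vc(V_n-\Sigma)$ is
\begin{equation}\label{eq:var}
2\sigma_1L\big(L^T(\Sigma^{-1}\otimes\Sigma^{-1})L\big)^{-1}L^T
+\sigma_2\vc(\Sigma)\vc(\Sigma)^T,
\end{equation}
where the columns of $L$ are the vectorized elements of a basis of $\cL$; see
also~\cite{lgr23}, and~\cite{sb87} for earlier work on covariance structures.
His explanation is that the estimators behave as projections on $\cL$ of random
matrices of radial type in the sense of Tyler~\cite{tyler82}. For centered data
the corresponding influence functions are
\begin{equation}\label{eq:IF}
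\Pi_{\cL}\big\{\alpha(d)yy^T-\beta(d)\Sigma\big\},\qquad d^2=y^T\Sigma^{-1}y,
\end{equation}
where $\Pi_\cL$ is the orthogonal projection on $\cL$ for the inner product
$\langle A,B\rangle_\Sigma=\tr(\Sigma^{-1}A\Sigma^{-1}B)$. The efficiency and the
gross error sensitivity (GES) of a shape estimator are then each described by
one scalar, and they can be balanced by tuning a cutoff value. Two questions
remain. Is the projection form special to these estimators? And is anything lost
that no choice of cutoff, or of criterion, can recover?

Our first objective is a converse to~\cite{lop24}. We prove that~\eqref{eq:IF} is
forced by equivariance, Fisher consistency, smoothness and one coherence
requirement: an estimate that happens to lie in a smaller structure must also be
the estimate for that structure. For a random intercept at the normal
distribution, the GES for shape of a regular method of this kind is at least $k$.
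The problem itself, which has two parameters, allows a GES below $5$.

Dimension dependent bias is a known defect of smooth estimators, and nonsmooth
estimators can avoid it; see He and Simpson~\cite{hs93}. Our main objective is
therefore to treat arbitrary criteria. Suppose that a normal sample contains a
fraction $\eps$ of outliers. An estimator designed for the random intercept model
has error of order $\eps+n^{-1/2}$ in every dimension. We show that no criterion
can compare matrices with this accuracy in all structures. For $\eps=n^{-1/2}$
and $n\to\infty$, the best possible accuracy in two-parameter structures has
order $(\log k)/\sqrt n$. When $k/n$ is large the loss is more severe. No affine
invariant criterion can then reject even a grossly wrong matrix with probability
tending to one, and the likelihood of a single observation is essentially as
reliable as any other criterion. These obstructions are not computational. They
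arise because a criterion orders matrices transitively, whereas robust pairwise
comparisons can form cycles.

Robust tests between two distributions go back to Huber~\cite{huber65}. The
T-estimators of Birg\'e~\cite{birge06}, the $\rho$-estimators of Baraud
\textit{et al}~\cite{bbs17}, and the recent estimator for constrained covariance
matrices of Ozminkowski \textit{et al}~\cite{ojn26} combine such tests in a way
that depends on the model. Our bounds show that, in general, this dependence
cannot be removed without loss. For unstructured matrices, dimension free
dependence on $\eps$ is obtained in~\cite{cgr18,dkk18,nov25}. There the sampling
error is of order at least $\sqrt{k/n}$, and this hides the effect studied here.
We are not aware of earlier lower bounds that apply to all criteria.

Several ideas are borrowed. The coherence axiom is analogous to the one that
Csisz\'ar~\cite{cs91} uses to characterize least squares and maximum entropy.
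The cycle argument is a version of Condorcet's paradox~\cite{arrow51}, and the
single observation plays the role of a random dictator~\cite{gib77}. Concealing a
non-normal marginal in a random direction, and the truncated second moment
method, are familiar from~\cite{dks17,pwbm18}. The upper bound uses the minimum
distance principle~\cite{dl88}.

In Section~\ref{sec:coherent} we characterize coherent methods.
Section~\ref{sec:lower} contains the lower bounds for arbitrary criteria and
their consequences for estimators. In Section~\ref{sec:upper} we construct a
criterion that attains the logarithmic bound, and in Section~\ref{sec:appl} we
apply the results to the random intercept model. The proofs are in the appendix.
Throughout, $k\ge2$, the location is known to be zero, and $C$ denotes absolute
constants unless stated otherwise.

\section{Coherent methods are projections of radial type}\label{sec:coherent}
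Let $\cS$ be the space of symmetric $k\times k$ matrices. A \emph{structure} is a
subspace $\cL\subset\cS$ that contains a positive definite matrix. A
\emph{method} is a family of functionals $M_\cL$, one for each structure, where
$M_\cL(P)$ is a positive definite element of $\cL$. Write $A_\#P$ for the law of
$Ay$ when $y\sim P$. Fix a spherical distribution $P_0$ and put
$P_\Sigma=\Sigma^{1/2}_\#P_0$. We consider the following conditions.
\begin{itemize}
\item[(A1)] $M_\cS(P_0)=I$, and $M_{A\cL A^T}(A_\#P)=AM_\cL(P)A^T$ for
nonsingular $A$.
\item[(A2)] If $\cL'\subset\cL$ and $M_\cL(P)\in\cL'$, then
$M_{\cL'}(P)=M_\cL(P)$.
\item[(A3)] For each $\cL\ni I$ and $y\in\R^k$, the map
$(V,h)\mapsto M_\cL\big(V^{1/2}_\#((1-h)P_0+h\delta_y)\big)$, $h\ge0$, is
continuously differentiable near $(I,0)$.
\end{itemize}
Condition (A1) transforms the structure together with the data, so it does not
ask an individual $M_\cL$ to be affine equivariant. Condition (A2) is coherence.
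It holds for unique minimizers of a common criterion. It also holds for unique
solutions of equations $L^T\vc\Psi(P,V)=0$ in which $\Psi$ does not depend on the
structure, such as the covariance equations in~\cite{lop24}.

\begin{theorem}\label{th:char}
Suppose that a method satisfies {\rm(A1)--(A3)}. Then there are functions
$\alpha,\beta:[0,\infty)\to\R$, the same for all structures, such that for every
$\cL$ and every positive definite $\Sigma\in\cL$ the influence function
$\IF(y;M_\cL,P_\Sigma)$ is given by~\eqref{eq:IF}.
\end{theorem}

By Theorem~1 in~\cite{lop24}, an asymptotically linear estimator with this
influence function has limiting variance~\eqref{eq:var} whenever the unprojected
matrix in~\eqref{eq:IF} is square integrable. The description by two scalars is
thus a property of all smooth coherent methods.

For $P_0=N(0,I)$ we add the usual information identity, which expresses that
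Fisher consistency may be differentiated by means of the influence function.
\begin{itemize}
\item[(A4)] $B=\frac12\int\IF(y;M_\cS,P_0)\,(y^TBy-\tr B)\,\dd P_0(y)$ for all
$B\in\cS$, with an absolutely convergent integral.
\end{itemize}
We measure the GES of the shape $M/|M|^{1/k}$ as the supremum over $y$ of the
norm of its influence function, in the inner product that belongs to the true
shape matrix.

\begin{corollary}\label{cor:ges}
Suppose that $P_0=N(0,I)$ and that {\rm(A1)--(A4)} hold. If $\cL$ contains a
matrix of rank one, then at every positive definite $\Sigma\in\cL$ the GES of
the shape of $M_\cL$ is at least $k$.
\end{corollary}

Bounds of this order are familiar for unstructured matrices
\cite[Ch.~5]{hrrs86}. Corollary~\ref{cor:ges} shows that a structure with only
two parameters inherits them.

\begin{example}[Random intercept]\label{ex:med}
Let $\cL=\spn(I,ee^T)$ with $e=(1,\ldots,1)^T/\sqrt k$, so that
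$\Sigma=\theta\{I+(s-1)ee^T\}$ and $s$ determines the shape. For a unit vector
$w\perp e$ put
\[
\widehat s=\operatorname{med}_i(e^Ty_i)^2\big/\operatorname{med}_i(w^Ty_i)^2 .
\]
The logarithm of a $\chi^2_1$ median has GES $2.33\ldots$, so the resulting shape
functional has GES below $5$ for every $k$. Now let the sample come from
$(1-\eps)N(0,\Sigma)+\eps Q$, with $Q$ arbitrary. Hoeffding's inequality and the
smoothness of the $\chi^2_1$ quantile function give
\begin{equation}\label{eq:bench}
|\log(\widehat s/s)|\le C\big(\eps+\sqrt{x/n}\big)
\end{equation}
with probability at least $1-4e^{-x}$, whenever $\eps+\sqrt{x/n}\le1/8$.
\end{example}

\section{Lower bounds for arbitrary criteria}\label{sec:lower}
A \emph{criterion} is any Borel function $D(y;V)$ of a sample
$y=(y_1,\ldots,y_n)$ and a positive definite matrix $V$, with values in
$[-\infty,\infty]$. Small values indicate a good fit. It may depend on $n$, $k$
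and the fraction of outliers. We call it \emph{invariant} if for every
nonsingular $A$
\[
D(Ay_1,\ldots,Ay_n;AVA^T)=c_1(A)D(y_1,\ldots,y_n;V)+c_2(A),\qquad c_1(A)>0.
\]
Examples are the negative log-likelihood of an elliptical family, its trimmed
versions, and the criterion of an S-estimator, which equals $\log|V|$ if the
S-constraint holds and $\infty$ otherwise. So are minus the matrix depth
of~\cite{cgr18}, and the distance $\|V-\widehat S\|_{\widehat S}$ to an affine
equivariant estimator $\widehat S$. An unknown location may be profiled out.

For positive definite $\Sigma$ and $z\neq0$, put
\[
V_s=\Sigma+(s-1)\frac{zz^T}{z^T\Sigma^{-1}z},\qquad s>0,
\]
so that $\|V_s-V_1\|_\Sigma=|s-1|$. These matrices lie in the two-parameter
structure $\spn(\Sigma,zz^T)$, which a linear change of coordinates turns into
that of Example~\ref{ex:med}. They also lie in every larger structure, for
instance in any mixed model with an independent scalar random effect of design
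$z$. Choose $A$ with $AA^T=\Sigma$ and with first column a positive multiple of
$z$. For a distribution $F$ on $\R$, let
\[
P_F=A_\#\big(F\otimes N(0,I_{k-1})\big).
\]
Then $P_{N(0,s)}=N(0,V_s)$. If $F$ is an $\eps$-contamination of $N(0,s)$, that
is, $F=(1-\eps)N(0,s)+\eps Q$ for some $Q$, then $P_F$ is an $\eps$-contamination
of $N(0,V_s)$.

Let $F$ and $G$ be $\eps$-contaminations of $N(0,1)$ and $N(0,T)$, where $T>1$.
For $1\le a<b\le T$ define
\begin{equation}\label{eq:err}
\Err(D)=P_F^n\{D(y;V_b)\le D(y;V_a)\}+P_G^n\{D(y;V_a)\le D(y;V_b)\}.
\end{equation}
For $a=1$ and $b=T$ this is the sum of the two probabilities that the criterion
fails to prefer the true matrix. In view of~\eqref{eq:bench}, a test that is
designed for this pair has small error probabilities as soon as $\log T$ is a
large multiple of $\eps+n^{-1/2}$, and $\eps+n^{-1/2}$ is small.

\subsection{A logarithmic loss}
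\begin{theorem}\label{th:log}
There is an absolute constant $\kappa_0$ with the following property. Suppose that
\[
\kappa=\min\Big\{\frac{k}{n\eps^2},\frac1\eps\Big\}\ge\kappa_0,
\qquad\text{and let}\qquad t=\frac{\eps}{8}\log\kappa,\quad T=1+t .
\]
Then there are $\eps$-contaminations $F$ of $N(0,1)$ and $G$ of $N(0,T)$ such that
the following holds for all $1\le a<b\le T$.
\begin{itemize}
\item[(i)] If $D$ is invariant, then $\Err(D)\ge2/5$ for all $\Sigma$ and $z$.
\item[(ii)] If $D$ is any criterion, then $\Err(D)\ge2/5$ for some $\Sigma$ and $z$.
\end{itemize}
\end{theorem}

For $\eps=n^{-1/2}$, $n\ge k^2$ and $k\ge\kappa_0$, we have
$t=(\log k)/(8\sqrt n)$. Hence, with probability at least $1/5$, a matrix at this
distance fits at least as well as the true one, however large the sample is. In
particular, no criterion has minimizers that attain the rate $\eps+n^{-1/2}$ in
all models that consist of two covariance matrices.

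\subsection{Failure in high dimension}
\begin{theorem}\label{th:high}
Let $r\ge2$ be a power of two and $\eps=1/r$. Let $1\le a<b\le T$, $\eta>0$, and
\[
F=(1-\eps)N(0,1)+\eps N\big(0,1+r(T-1)\big),\qquad G=N(0,T).
\]
There is a constant $\gamma=\gamma(r,T,a,b,\eta)$ such that, whenever
$k\ge\gamma n$, every invariant criterion satisfies
$\Err(D)\ge\eps-\eta$ for all $\Sigma$ and $z$.
\end{theorem}

For general $\eps\in(0,1/2]$, choose $r$ with $1/r\le\eps<2/r$. Then one of the
two probabilities in~\eqref{eq:err} is at least $\eps/4$ when $k/n$ is large
enough. Here $T$ is arbitrary, and the bound does not decrease with $n$. The next
two examples show that the constant $\eps$ and the order $k\asymp n$ in
Theorem~\ref{th:high} cannot be improved.

\begin{example}[One observation]\label{ex:one}
Let $D(y;V)=\log|V|+y_1^TV^{-1}y_1$, $a=1$ and $b=T$. Then
$D(y;V_T)\le D(y;V_1)$ if and only if $(1-1/T)\xi^2\ge\log T$, where $\xi$ is the
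first coordinate of $A^{-1}y_1$. For $G=N(0,T)$ and any $\eps$-contamination $F$
of $N(0,1)$,
\[
\Err(D)\le\eps+P\{\chi_1^2\ge\log T\}+P\{\chi_1^2\le(\log T)/(T-1)\}.
\]
The right hand side does not depend on $n$ or $k$, and tends to $\eps$ as
$T\to\infty$.
\end{example}

\begin{example}[Matrix depth]\label{ex:depth}
Let $q$ be the median of $\chi_1^2$, let $\mathbb P_n$ be the empirical measure, and
\[
D(y;V)=\sup_{u\ne0}\big|\mathbb P_n\{(u^Ty)^2\le q\,u^TVu\}-\tfrac12\big|,
\]
as in~\cite{cgr18}. Take $\eps\le1/4$, $a=1$ and $b=T$. In the population, the
true matrix has value at most $1/8$. The wrong one has value at least
$1/4-o(1)$ as $T\to\infty$. Slabs form a VC class of dimension $O(k)$, so that
$\Err(D)\le Ce^{-n/C}$ if $T\ge C$ and $n\ge Ck$.
\end{example}

\subsection{Consequences for estimators}
The freedom to choose $a$ and $b$ turns these comparisons into statements about
minimizers. For the structure $\spn(\Sigma,zz^T)$, consider the profile
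$\bar D(y;V)=\inf_{\theta>0}D(y;\theta V)$. We assume that it is Borel and that
$s\mapsto\bar D(y;V_s)$ is lower semicontinuous, and we extend this map to $s=0$
and $s=\infty$ by taking lower limits.

\begin{corollary}\label{cor:local}
Let $D$ be invariant, with a profile as above. In each of the following cases
there are $s\in\{1,T\}$ and an $\eps$-contamination of $N(0,V_s)$ under which the
profile has a local minimizer $\widehat s\in[0,\infty]$ with
$|\log(\widehat s/s)|>\frac13\log T$:
\begin{itemize}
\item[(i)] with probability at least $1/5$, under the conditions of
Theorem~\ref{th:log};
\item[(ii)] with probability at least $\eps/4$, for any $\eps\in(0,1/2]$ and
$T>1$, if $k\ge\gamma(\eps,T)n$.
\end{itemize}
\end{corollary}

If the profile has only one local minimizer, then this is the estimator itself.
The next result needs neither invariance nor any regularity. It concerns the
two-step procedure suggested by~\eqref{eq:IF}, in which an unstructured estimator
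$\widehat S$ is projected on the structure. For $\Sigma=I$ and a unit vector $z$,
projection on $\spn(I,zz^T)$ leaves $z^T\widehat Sz$ unchanged.

\begin{corollary}\label{cor:plug}
Let $\widehat S$ be any statistic with values in $\cS$, and let $\Sigma=I$. Under
the conditions of Theorem~\ref{th:log} there is a unit vector $z$ such that
\[
P_F^n\{z^T\widehat Sz\ge\sqrt T\}+P_G^n\{z^T\widehat Sz\le\sqrt T\}\ge2/5 .
\]
For $\eps$, $F$ and $G$ as in Theorem~\ref{th:high} and $k\ge\gamma(r,T,\eta)n$,
the same holds with $\eps-\eta$ in place of $2/5$.
\end{corollary}

The true variances in these two probabilities are $1$ and $T$. Thus no estimator
of the whole matrix estimates each single variance at its own optimal rate. In the
terminology of Bickel and Ritov~\cite{br03}, the plug-in property fails under
contamination, uniformly in the dimension.

\section{A criterion that attains the logarithmic bound}\label{sec:upper}
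For a cutoff value $c>0$ let $\psi(x)=\max\{-c,\min(x,c)\}$. For $H\in\cS$ put
\[
f_{V,H}(y)=\psi\big(y^TV^{-1/2}HV^{-1/2}y-\tr H\big),\qquad
R_n(V)=\sup_{\|H\|\le1}\big|\mathbb P_nf_{V,H}-P_0f_{I,H}\big|,
\]
where $P_0=N(0,I)$ and $\|\cdot\|$ is the Frobenius norm. Let $\widehat S$
minimize $R_n$ up to $1/n$ over the positive definite matrices, and define
\begin{equation}\label{eq:crit}
D_c(y;V)=\|V-\widehat S\|_{\widehat S}^2 .
\end{equation}
The function $R_n$ is continuous and affine invariant. To obtain a measurable and
equivariant $\widehat S$, express the sample in the basis formed by its first $k$
linearly independent observations, and take the first admissible matrix from a
fixed dense sequence. If the sample does not span $\R^k$, put $D_c=0$. Then $D_c$
is an invariant criterion that involves neither $\cL$ nor $\eps$.

\begin{theorem}\label{th:upper}
There is an absolute constant $C_0$ with the following property. Fix $k$, a cutoff
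$c\ge C_0$, a structure $\cL$ of dimension $\ell$, and a positive definite
$\Sigma\in\cL$. Let the sample come from $(1-\eps_n)N(0,\Sigma)+\eps_nQ_n$, where
$\eps_n\to0$ and $Q_n$ is arbitrary. Put
\[
\rho_n=\sqrt{\ell/n}+c\,\eps_n+ke^{-c/C_0}/\sqrt n .
\]
Then, for every $K>0$,
\[
\limsup_{n\to\infty}P\big\{\text{some $V\in\cL$ has $D_c(y;V)\le D_c(y;\Sigma)$
and $\|V-\Sigma\|_\Sigma>K\rho_n$}\big\}\le C_0/K .
\]
In particular, for $c=C_0\log(2k)$ the minimizer of $D_c$ over $\cL$ has error of
order $\sqrt{\ell/n}+\eps_n\log k$, with constants that do not depend on $k$,
$\cL$ or $\Sigma$.
\end{theorem}

For $\ell=2$ and $\eps_n=n^{-1/2}$ this matches Theorem~\ref{th:log}. The minimizer
of the quadratic criterion~\eqref{eq:crit} is again a projection of an affine
equivariant estimator, as in~\cite{lop24}. The difference is that $\widehat S$
bounds the influence of an observation separately in every direction $H$, and not
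through a weight that depends on its Mahalanobis distance.

\section{Application}\label{sec:appl}
Consider subjects with $k$ measurements each and a normal random intercept. The
parameter $s$ of Example~\ref{ex:med} determines the direction of the vector of
variance components, which is one of the scale invariant quantities studied
in~\cite{lop24}.

For smooth S-estimators, Corollary~\ref{cor:ges} shows that the GES for shape is at
least $k$, whatever the loss function or the cutoff value. Passing to another
smooth coherent method does not help. By Theorems~\ref{th:log}
and~\ref{th:upper}, a nonsmooth criterion can reduce the factor $k$ in front of
$\eps=n^{-1/2}$ to $\log k$, and no further. When the number of measurements is a
large multiple of the number of subjects, Theorem~\ref{th:high} leaves an error
probability of order $\eps$. The outliers responsible are simply subjects whose
intercept has an inflated variance. None of these losses occurs
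in~\eqref{eq:bench}, because the ratio of medians uses the structure to decide
which observations are outlying.

Our results have the following limits. For the global minimizer of a criterion
with several local minima on a linear structure we do not prove a lower bound,
because the proofs compare the criterion at prescribed matrices.
Theorem~\ref{th:high} requires invariance. Theorem~\ref{th:upper} is asymptotic in
$n$, and we make no claim about the cost of computing $\widehat S$.

\appendix
\section{Proofs}
\paragraph{Proof of Theorem~\ref{th:char}.}
\begin{proof}
By (A1) we may take $\Sigma=I$, so all structures below contain $I$. Put
$m_\cL(V)=M_\cL(P_V)$. By (A1) we have $m_\cS(V)=V$, and then (A2) gives
$m_\cL(V)=V$ for $V\in\cL$. The derivative $R_\cL$ of $m_\cL$ at $I$ is therefore
a linear projection of $\cS$ onto $\cL$. Let $\Lambda(\cL)$ be the orthogonal
complement of its kernel, so that $\dim\Lambda(\cL)=\dim\cL$. We show that
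$\Lambda(\cL)=\cL$, which means that $R_\cL=\Pi_\cL$.

Let $\cL'\subset\cL$. By the implicit function theorem, near $I$ the set
$\{V:m_\cL(V)=I\}$ is a manifold with tangent space $\ker R_\cL$ at $I$. On this
set $m_{\cL'}=I$, by (A2). Hence $\ker R_\cL\subset\ker R_{\cL'}$, that is,
\begin{equation}\label{eq:mono}
\cL'\subset\cL\quad\Longrightarrow\quad\Lambda(\cL')\subset\Lambda(\cL).
\end{equation}
Next let $\cL=\spn(I,uu^T)$. This is the space of matrices that are fixed under
conjugation by all orthogonal $O$ with $Ou=\pm u$. For such $O$, (A1) gives
$R_\cL(OBO^T)=OR_\cL(B)O^T=R_\cL(B)$. The average of $OBO^T$ over this group is
$\Pi_\cL B$, so that $R_\cL B=R_\cL\Pi_\cL B=\Pi_\cL B$. By~\eqref{eq:mono} and
equality of dimensions, it follows that $\Lambda(\cL)=\cL$ for every $\cL$ that is
spanned by $I$ and matrices of rank one.

Now let $H\in\cS$ and $B\in\Lambda(\spn(I,H))$. After adding a multiple of $I$ and
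rotating, we may assume that $H$ is diagonal and positive definite. The diagonal
matrices are spanned by matrices of rank one, so $B$ is diagonal
by~\eqref{eq:mono}. Take an orthonormal basis $o_1,\ldots,o_k$ with
$o_1=(1,\ldots,1)^T/\sqrt k$, and put $u_j=H^{1/2}o_j$. Since $H=\sum_ju_ju_j^T$,
another application of~\eqref{eq:mono} gives $B=c_0I+\sum_jc_ju_ju_j^T$. The matrix
\[
H^{-1/2}(B-c_0I)H^{-1/2}=\sum_jc_jo_jo_j^T
\]
is diagonal and has the eigenvector $o_1$, which has no zero entries. It therefore
equals $c_1I$, and $B=c_0I+c_1H$. Thus $\Lambda(\spn(I,H))=\spn(I,H)$ for all $H$,
and~\eqref{eq:mono} yields $\Lambda(\cL)=\cL$ for all $\cL$.

Finally, let $P_{h,y}=(1-h)P_0+h\delta_y$ and $S_h=M_\cS(P_{h,y})$. By (A1) and
(A2), $M_\cL\big((S_h^{-1/2})_\#P_{h,y}\big)=I$. Differentiation at $h=0$, which is
justified by (A3), gives
\[
\IF(y;M_\cL,P_0)=R_\cL\IF(y;M_\cS,P_0)=\Pi_\cL\IF(y;M_\cS,P_0).
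\]
By (A1), $\IF(Oy;M_\cS,P_0)=O\IF(y;M_\cS,P_0)O^T$ for all orthogonal $O$. As
in~\cite{ch00}, this forces
$\IF(y;M_\cS,P_0)=\alpha(\|y\|)yy^T-\beta(\|y\|)I$.
\end{proof}

\paragraph{Proof of Corollary~\ref{cor:ges}.}
\begin{proof}
Take $\Sigma=I$. If $u$ is uniform on the unit sphere and $\tr B=0$, then
$\E[u^TBu]=0$ and $\E[uu^T\,u^TBu]=2B/(k(k+2))$. Hence (A4) gives
$\E[\alpha(\|y\|)\|y\|^4]=k(k+2)$. Since $\E\|y\|^2=k$, we obtain
$\sup_d|\alpha(d)|d^2\ge k+2$. Let $ee^T\in\cL$ with $\|e\|=1$. The derivative of
the shape at $I$ is $B\mapsto B-\tr(B)I/k$, so at $y=de$ the shape has influence
function $\alpha(d)d^2(ee^T-I/k)$. Its GES is at least $(k+2)\sqrt{1-1/k}\ge k$.
\end{proof}

\paragraph{Two lemmas.}
The first lemma states that a few non-normal coordinates cannot be detected after a
random rotation. Let $m=k-1$ and $1\le d\le m$. For $i=1,\ldots,N$, let
$(\xi_i,\zeta_i)\in\R\times\R^d$ have a density and satisfy
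$\E[\zeta_i\mid\xi_i]=0$. Let $\mu_i$ be the law of $(\xi_i,\zeta_i)$ followed by
$m-d$ independent standard normal coordinates. Let $\mu_i^0$ be the law of $\xi_i$
followed by $m$ independent standard normal coordinates, and put
$l_i(\xi,\zeta)=\dd\mu_i/\dd\mu_i^0$. Let $\phi:(\R^k)^N\to[0,1]$ be unchanged
when one orthogonal matrix is applied to the last $m$ coordinates of all its
arguments, and put
\[
\delta=\Big|\int\phi\,\dd(\mu_1\otimes\cdots\otimes\mu_N)
-\int\phi\,\dd(\mu_1^0\otimes\cdots\otimes\mu_N^0)\Big| .
\]

\begin{lemma}\label{lem:hide}
\begin{itemize}
\item[(i)] If $d=1$ and $J=\sum_i\int(l_i-1)^2\dd\mu_i^0\le m/4$, then
$\delta\le\sqrt{J/m}$.
\item[(ii)] Suppose that all pairs $(\xi_i,\zeta_i)$ have the same law, with
$\E\exp(c\|\zeta\|^2)<\infty$ for some $c>0$ and $\E(\log l(\xi,\zeta))_+<\infty$.
For each $\eta>0$ there is a $\gamma$, depending only on $\eta$ and this law, such
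that $\delta\le\eta$ whenever $m\ge\gamma N$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\E_0$ for expectation under the laws $\mu_i^0$, and write the $i$th vector as
$(\xi_i,x_i)$ with $x_i\in\R^m$. Let $W,W'$ be independent and uniformly distributed
$m\times d$ matrices with orthonormal columns, and put
\[
L_W=\prod_il_i(\xi_i,W^Tx_i),\qquad\bar L=\E_WL_W,\qquad U=W^TW'.
\]
By invariance of $\phi$ we have
$\delta=|\E_0\phi(\bar L-1)|\le\frac12\E_0|\bar L-1|$. Each entry of $U$ is
distributed as a coordinate of a uniform unit vector in $\R^m$, and its even moments
are at most those of $N(0,1/m)$. By Jensen's inequality,
\begin{equation}\label{eq:overlap}
\E e^{\lambda\|U\|^2}\le\E e^{\lambda d^2U_{11}^2}\le(1-2\lambda d^2/m)^{-1/2},
\qquad0\le\lambda<m/(2d^2).
\end{equation}

(i) Expand $l_i$ in orthonormal Hermite polynomials $h_j(\zeta)$. The constant term
is $1$, and the linear term vanishes because $\E[\zeta_i\mid\xi_i]=0$. Thus
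$l_i=1+\sum_{j\ge2}c_{ij}(\xi)h_j(\zeta)$, and
\[
0\le\E_0\big[l_i(\xi_i,W^Tx_i)\,l_i(\xi_i,W'^Tx_i)\big]
=1+\sum_{j\ge2}U^j\,\E c_{ij}(\xi_i)^2\le1+U^2\int(l_i-1)^2\dd\mu_i^0 .
\]
Hence $\E_0\bar L^2\le\E e^{JU^2}\le(1-2J/m)^{-1/2}\le1+2J/m$, and the claim follows
from the Cauchy--Schwarz inequality.

(ii) In this part constants may depend on the law of $(\xi,\zeta)$. For $\|U\|<1$,
let $M_U(v,v')$ be the density of two $N(0,I_d)$ vectors that are jointly normal with
cross-covariance $U$, relative to two independent ones. Then
\[
\E_0\big[l(\xi,W^Tx)\,l(\xi,W'^Tx)\big]=\E M_U(\zeta,\zeta'),
\]
where $\zeta,\zeta'$ are conditionally independent copies given $\xi$. Put
$R=\|v\|^2+\|v'\|^2$. Taylor's formula for the normal density gives, for
$\|U\|\le\rho\le1/2$,
\[
|M_U(v,v')-1-v^TUv'|\le C\|U\|^2(1+R)^2e^{C\rho R}.
\]
For a sufficiently small fixed $\rho$ the right hand side is integrable at
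$(\zeta,\zeta')$. Since $\E[\zeta^TU\zeta']=0$, we conclude that
$\E_0L_WL_{W'}\le\exp(CN\|U\|^2)$ when $\|U\|\le\rho$.

To deal with larger $U$, put
$\widetilde L=\E_W[L_W\mathbf 1\{L_W\le e^{BN}\}]$. Given $\eta_1>0$, choose $B>0$
with $\E(\log l)_+\le\eta_1B$. Markov's inequality gives
$\E_0(\bar L-\widetilde L)\le\eta_1$. For any $W,W'$, the product of the two
truncated likelihood ratios has expectation at most $e^{BN}$.
By~\eqref{eq:overlap}, with $\lambda=CN$ and with $\lambda=m/(4d^2)$,
\[
\E_0\widetilde L^2\le(1-2CNd^2/m)^{-1/2}+\sqrt2\exp\{BN-m\rho^2/(4d^2)\}.
\]
This is at most $1+\eta_1$ if $m\ge\gamma N$ and $\gamma$ is large. Then
$\E_0(\widetilde L-1)^2\le3\eta_1$ and $\delta\le\eta_1+\sqrt{3\eta_1}$, which is at
most $\eta$ for small $\eta_1$.
\end{proof}

The second lemma gives a planar density that looks like $N(0,1)$ along the two axes
and like $N(0,T)$ along the two diagonals, up to contamination. Let $\varphi_u$ be
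the $N(0,u)$ density and $\varphi=\varphi_1\otimes\varphi_1$. Write
$\|g\|_*^2=\int g^2/\varphi_1$ on $\R$ and $\|g\|_*^2=\int g^2/\varphi$ on $\R^2$, so
that $\|g\otimes h\|_*=\|g\|_*\|h\|_*$.

\begin{lemma}\label{lem:plane}
Under the conditions of Theorem~\ref{th:log}, with $\kappa_0$ sufficiently large,
there is a probability density $p$ on $\R^2$ with the following properties. It is
invariant under reflection in the axes and in the diagonals. Its marginal $F$ along
the axes is an $\eps$-contamination of $N(0,1)$, and its marginal $G$ along the
diagonals is an $\eps$-contamination of $N(0,T)$. Moreover,
$\|p-\varphi\|_*\le C\eps\kappa^{1/4}$.
\end{lemma}
\begin{proof}
Put $\lambda^2=\frac14\log\kappa$, $\lambda>0$, so that $t=\eps\lambda^2/2$. Since
$\eps\le1/\kappa$, we may assume that $\lambda\ge1$, $\eps\le1/4$ and $t\le1/4$. Let
$g(x)=(\lambda-|x|)_+$ and
\[
h=\frac\eps4\,\varphi_1*g-\frac12\int_1^T\varphi_u\,\dd u .
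\]
Then $h$ is even and $\int h=\eps\lambda^2/4-t/2=0$. From
$g''=\delta_\lambda+\delta_{-\lambda}-2\delta_0$ and
$\partial_u\varphi_u=\varphi_u''/2$ we obtain
\begin{equation}\label{eq:marg}
\varphi_T+h''=\Big(1-\frac\eps2\Big)\varphi_1
+\frac\eps4\big\{\varphi_1(\cdot-\lambda)+\varphi_1(\cdot+\lambda)\big\}.
\end{equation}
Define the signed density
\begin{align*}
\nu&=\varphi_T\otimes\varphi_T
+(\partial_1^2-\partial_2^2)(h\otimes\varphi_T-\varphi_T\otimes h)\\
&=\varphi_T\otimes\varphi_T+h''\otimes\varphi_T+\varphi_T\otimes h''
-h\otimes\varphi_T''-\varphi_T''\otimes h .
\end{align*}
The second line shows that $\nu$ has the required symmetries. Because $h$, $h''$ and
$\varphi_T''$ have integral zero, its marginal along an axis is~\eqref{eq:marg}. The
operator $\partial_1^2-\partial_2^2$ is twice the product of the derivatives along the
two diagonals. The first line therefore shows that the marginal along a diagonal is
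$\varphi_T$.

For $1\le u\le5/4$, the norms $\|\varphi_u\|_*$ and $\|\varphi_u''\|_*$ are bounded,
and consequently $\|\varphi_u-\varphi_1\|_*\le C(u-1)$. Furthermore,
$\|\varphi_1(\cdot-x)\|_*=e^{x^2/2}$. It follows that $\|h\|_*$ and $\|h''\|_*$ are
at most $Cte^{\lambda^2/2}$, so that
\[
\Delta:=\|\nu-\varphi\|_*\le C\eps\lambda^2e^{\lambda^2/2}
\le C\eps e^{\lambda^2}=C\eps\kappa^{1/4}.
\]
Pointwise, the negative part of $\nu$ satisfies $\nu_-\le(\nu-\varphi)^2/(4\varphi)$.
Its mass $\omega$ is thus at most $\Delta^2/4\le C\eps\kappa^{-1/2}$, which is at most
$\eps/2$ for large $\kappa_0$. Let $p=\nu_+/(1+\omega)$. This density has the same
symmetries as $\nu$. Its marginals are at least
$(1-\eps/2)\varphi_1/(1+\omega)\ge(1-\eps)\varphi_1$ and
$\varphi_T/(1+\omega)\ge(1-\eps)\varphi_T$, respectively. Finally,
$|\nu_+-\varphi|\le|\nu-\varphi|$ gives $\|p-\varphi\|_*\le\Delta+\omega$.
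\end{proof}

\paragraph{The cycle.}
The following argument is common to Theorems~\ref{th:log} and~\ref{th:high}. For
invariant $D$ we may take $V_s=\diag(s,1,\ldots,1)$. Let $e_1,\ldots,e_r$ and
$f_1,\ldots,f_r$ be orthonormal bases of $\R^r$, where $r\le k$. Let $p$ be a density on
$\R^r$ with marginal $F$ along every $e_j$ and marginal $G$ along every $f_j$. For
$0\le j\le r$ put
\[
S_j=aI_r+(b-a)\sum_{i\le j}e_ie_i^T,\qquad
S_{r+j}=bI_r-(b-a)\sum_{i\le j}f_if_i^T,
\]
and extend these matrices by an identity block of size $k-r$. Since $S_{2r}=S_0$, for
every sample at least one of the $2r$ events $\{D(y;S_j)\le D(y;S_{j-1})\}$ occurs.

Draw the sample from $p\otimes N(0,I_{k-r})$. For $j\le r$, the matrices $S_{j-1}$ and
$S_j$ are diagonal in the basis $(e_i)$ and differ only along $e_j$. Let $B_j$ be the
linear map that passes to this basis, with $e_j$ first, and divides each of the other
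$r-1$ coordinates by the square root of its eigenvalue $a$ or $b$. Then
$B_jS_{j-1}B_j^T=V_a$ and $B_jS_jB_j^T=V_b$. For $j>r$ define $B_j$ in the same way from
the basis $(f_i)$, with $f_{j-r}$ first. In that case the roles of $V_a$ and $V_b$ are
interchanged. Let $\pi_j$ be the law of $B_jy_1$, and let $E_+$ and $E_-$ be the first
and the second event in~\eqref{eq:err}. By invariance,
\begin{equation}\label{eq:cycle}
\sum_{j\le r}\pi_j^n(E_+)+\sum_{j>r}\pi_j^n(E_-)\ge1 .
\end{equation}
The events $E_\pm$ are unchanged by orthogonal transformations of the last $k-1$
coordinates. Under $\pi_j$, call the first coordinate $\xi$ and the next $r-1$
coordinates $\zeta$. In the notation of Lemma~\ref{lem:hide}, $\pi_j^0=P_F$ for
$j\le r$ and $\pi_j^0=P_G$ for $j>r$. If that lemma applies to each of the $2r$ terms
with $\delta\le\delta_0$, then~\eqref{eq:cycle} gives
\begin{equation}\label{eq:conclude}
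\Err(D)\ge1/r-2\delta_0 .
\end{equation}

\paragraph{Proof of Theorem~\ref{th:log}.}
\begin{proof}
(i) Take $r=2$, with the axes and the diagonals as the two bases and with $p$ from
Lemma~\ref{lem:plane}. The reflection symmetries give $\E[\zeta\mid\xi]=0$ in all four
steps. Fix a step and express $p$ in its basis, which does not affect $\|\cdot\|_*$. Let
$p_1$ be the density of the first coordinate, and let $u\in\{a,b\}$ be the eigenvalue that
belongs to the second. Since $p_1\otimes\varphi_u\ge(1-\eps)\varphi/T\ge\varphi/2$,
\[
\int(l-1)^2\dd\pi_j^0=\int\frac{(p-p_1\otimes\varphi_u)^2}{p_1\otimes\varphi_u}
\le2\|p-p_1\otimes\varphi_u\|_*^2 .
\]
Jensen's inequality gives $\|p_1-\varphi_1\|_*\le\|p-\varphi\|_*$. Therefore, for every
$u\in[1,T]$,
\[
\|p-p_1\otimes\varphi_u\|_*\le2\|p-\varphi\|_*+\|p_1\|_*\|\varphi_u-\varphi_1\|_*
\le C\eps\kappa^{1/4}.
\]
In Lemma~\ref{lem:hide}(i) we thus have
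$J/m\le Cn\eps^2\sqrt\kappa/k\le C/\sqrt\kappa$. For large $\kappa_0$ we may take
$\delta_0=1/20$, and~\eqref{eq:conclude} gives $\Err(D)\ge2/5$.

(ii) Let $A$ be a $k\times k$ matrix of independent standard normal entries, independent
of the sample. Apply the cycle to the criterion $D(Ay;AVA^T)$. In step $j\le2$, put
$A'=AB_j^{-1}$ and $y_i'=B_jy_i$. The event of this step is
\[
\{D(A'y';A'V_bA'^T)\le D(A'y';A'V_aA'^T)\},
\]
and for $j>2$ the roles of $a$ and $b$ are interchanged. Regard it as an event for the
$n+k$ independent vectors formed by $y_1',\ldots,y_n'$ and the rows of $A'$. It is
unchanged when one orthogonal matrix is applied to the last $k-1$ coordinates of all these
vectors. The rows of $A'$ have law $N(0,\diag(1,u,1,\ldots,1))$, so they add
$k\|\varphi_u-\varphi_1\|_*^2\le Ckt^2$ to $J$. As $t\le(\log\kappa)/(8\kappa)$,
Lemma~\ref{lem:hide}(i) still allows $\delta_0=1/20$ for large $\kappa_0$.

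Under the reference law of that lemma, $A'$ is a standard normal matrix, independent of a
sample $y'$ from $F\otimes N(0,I_{k-1})$ or $G\otimes N(0,I_{k-1})$. Hence the average over
$A'$ of $\Err(D)$, for $\Sigma=A'A'^T$ and $z$ the first column of $A'$, is at least $2/5$.
The same bound then holds for some nonsingular $A'$.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:high}.}
\begin{proof}
Let $(e_j)$ be the standard basis of $\R^r$. Since $r$ is a power of two, there is an
orthonormal Hadamard basis $(f_j)$, with all entries $f_{ji}=\pm r^{-1/2}$. Let $p$ be the
density of a vector $x$ that, given a uniform index $\iota\in\{1,\ldots,r\}$, has law
\[
N\big(0,I_r+r(T-1)e_\iota e_\iota^T\big).
\]
Then $e_j^Tx$ has law $F$. For every value of $\iota$, the variable $f_j^Tx$ has law
$N(0,T)=G$, so it is independent of $\iota$.

We check that $\E[\zeta\mid\xi]=0$. In the basis $(e_j)$ this holds because the coordinates
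are independent and centered given $\iota$. In the basis $(f_j)$ we have, for $j'\ne j$,
\[
\E\big[f_{j'}^Tx\mid f_j^Tx\big]
=\frac1r\sum_{i=1}^r\frac{r(T-1)f_{ji}f_{j'i}}{T}\,f_j^Tx=0 .
\]
Rescaling the coordinates of $\zeta$ preserves this property. Moreover, $\zeta$ is a finite
mixture of normal vectors. Since $p$ is bounded and $F$ and $G$ dominate a multiple of
$N(0,1)$, the function $\log l$ is bounded above by a quadratic polynomial. Hence
Lemma~\ref{lem:hide}(ii) applies to each of the $2r$ steps, whose laws do not depend on $n$
or $k$. For $k\ge\gamma n$, with $\gamma\ge r$ large enough, we may take
$\delta_0=\eta/2$ in~\eqref{eq:conclude}.
\end{proof}

\paragraph{Proof of Corollary~\ref{cor:local}.}
\begin{proof}
The profile $\bar D$ is an invariant criterion. Apply Theorem~\ref{th:log} or
Theorem~\ref{th:high} to it, with $a=T^{1/3}$ and $b=T^{2/3}$. In the second case choose $r$
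with $1/r\le\eps<2/r$, and $\eta=1/r-\eps/2$. If $\bar D(y;V_b)\le\bar D(y;V_a)$, then the
minimum of the profile over the compact set $[a,\infty]$ is attained at some point larger
than $a$, and this point is a local minimizer. In the same way, the reverse inequality gives
a local minimizer smaller than $b$. The true value is $s=1$ under $P_F$ and $s=T$ under
$P_G$, and one of the two probabilities is at least $\Err(\bar D)/2$.
\end{proof}

\paragraph{Proof of Corollary~\ref{cor:plug}.}
\begin{proof}
Use the same $p$ and the same bases as above, regarded as vectors in $\R^k$. Let $O$ be a
uniform $k\times k$ orthogonal matrix, independent of the sample, and put
$S_O(y)=O^T\widehat S(Oy)O$. Since $\sum_je_j^TS_Oe_j=\sum_jf_j^TS_Of_j$, at least one of the
$2r$ events $\{e_j^TS_Oe_j\ge\sqrt T\}$ and $\{f_j^TS_Of_j\le\sqrt T\}$ occurs.

Let $\phi_+(y)$ and $\phi_-(y)$ be the probabilities, over $O$, that the first diagonal entry
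of $S_O(y)$ is at least $\sqrt T$ and at most $\sqrt T$, respectively. These functions have
the invariance required in Lemma~\ref{lem:hide}. Inequality~\eqref{eq:cycle} holds with
$\phi_\pm$ in place of the indicators of $E_\pm$, where $B_j$ is now the change of basis
without any rescaling. The verifications of Lemma~\ref{lem:hide} in the proofs of
Theorems~\ref{th:log} and~\ref{th:high} cover this case as well. The asserted bounds therefore
hold on average over $O$, with $z$ the first column of $O$, and hence for some $z$.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:upper}.}
\begin{proof}
By invariance take $\Sigma=I$. Let $x_1,\ldots,x_n$ be independent with law $P_0$, and let
$y_i=x_i$ except for a fraction $\widehat\eps$ of the indices, where
$\E\widehat\eps=\eps_n$. Let $\mathbb G_n$ be the empirical measure of the $x_i$, and put
$S=n^{-1}\sum_ix_ix_i^T$. Then $|(\mathbb P_n-\mathbb G_n)f_{V,H}|\le2c\widehat\eps$.

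\emph{Consistency.} The functions $f_{V,H}$ are bounded monotone transforms of quadratic
polynomials. They form a VC-subgraph class, and hence a Donsker class
\cite[Sec.~2.5--2.6]{vw96}. Thus $R_n$ converges in probability, uniformly in $V$, to
$R(V)=\sup_H|P_0f_{V,H}-P_0f_{I,H}|$. Since $R(I)=0$, we get $R(\widehat S)\to0$ in probability.
If $V$ has an eigenvalue $\lambda$ with unit eigenvector $u$, then the choice $H=uu^T$ gives
\[
R(V)\ge\big|\E\psi(\chi_1^2/\lambda-1)-\E\psi(\chi_1^2-1)\big| .
\]
The first expectation is strictly decreasing in $\lambda$. Therefore $\widehat S\to I$ in
probability.

\emph{The effect of truncation.} Put $Z_H(x)=x^THx-\tr H$ and $g_H=Z_H-\psi(Z_H)$. Under $P_0$
we have $\E Z_HZ_B=2\langle H,B\rangle$ and $\E Z_H^4\le C\|H\|^4$. For $\|H\|\le1$,
Bernstein's inequality gives $P_0\{|Z_H|>c\}\le Ce^{-c/C}$. Moreover,
\[
|g_H-g_{H'}|\le|Z_{H-H'}|\,\mathbf 1\{\max(|Z_H|,|Z_{H'}|)>c\}.
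\]
By the Cauchy--Schwarz inequality, on the unit ball
\begin{equation}\label{eq:tau}
\|g_H-g_{H'}\|_{L_2(P_0)}\le\tau\|H-H'\|,\qquad\tau=Ce^{-c/C},
\end{equation}
and $\tau\le1/4$ if $C_0$ is large. Let $N_n=\sup_{\|H\|\le1}|(\mathbb G_n-P_0)g_H|$. The
functions $g_H$ are Lipschitz in the finite dimensional parameter $H$, with a square integrable
Lipschitz constant, so they form a Donsker class. Since $g_{-H}=-g_H$, the variable $\sqrt nN_n$
converges in distribution to the supremum of a centered Gaussian process whose increments are
bounded as in~\eqref{eq:tau}. Compare this process with $\tau\langle\Gamma,H\rangle$, where
$\Gamma$ is standard normal on $\cS$. By the Sudakov--Fernique inequality
\cite[Sec.~7.2]{ver18}, the supremum has expectation at most $\tau\E\|\Gamma\|\le\tau k$.

\emph{Expansion.} If $x\sim P_0$ and $V=I+B$, then $V^{-1/2}x$ has density
$1-Z_B/2+o(\|B\|)$ relative to $P_0$, in the sense of $L_1(P_0)$. As $\psi$ is bounded, it follows
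that, uniformly in $H$,
\[
P_0f_{V,H}-P_0f_{I,H}=-\langle H,B\rangle+\tfrac12\E[g_HZ_B]+o(\|B\|).
\]
By~\eqref{eq:tau} with $H'=0$, the middle term is at most $\tau\|B\|$ in absolute value.
Furthermore,
\[
(\mathbb G_n-P_0)f_{I,H}=\langle S-I,H\rangle-(\mathbb G_n-P_0)g_H .
\]
Let $V_n\to I$ in probability. By asymptotic equicontinuity,
$(\mathbb G_n-P_0)(f_{V_n,H}-f_{I,H})=o_P(n^{-1/2})$ uniformly in $H$. Adding these terms and
taking the supremum over $H$, we obtain
\[
\big|R_n(V_n)-\|S-V_n\|\big|
\le2c\widehat\eps+N_n+(\tau+o_P(1))\|V_n-I\|+o_P(n^{-1/2}).
\]
Apply this with $V_n=\widehat S$ and with $V_n=S$, and use $R_n(\widehat S)\le R_n(S)+1/n$ and
$\tau\le1/4$. With probability tending to one,
\begin{equation}\label{eq:oracle}
\|\widehat S-S\|\le8c\widehat\eps+4N_n+4\tau\|S-I\|+o_P(n^{-1/2}).
\end{equation}

\emph{Projection.} If $V\in\cL$ and $D_c(y;V)\le D_c(y;I)$, then
$\|V-I\|_{\widehat S}^2\le2\langle V-I,\widehat S-I\rangle_{\widehat S}$. Since $V-I\in\cL$ and
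$\widehat S\to I$, with probability tending to one all such $V$ satisfy
\[
\|V-I\|\le3\|\Pi_\cL(S-I)\|+3\|\widehat S-S\|+o_P(n^{-1/2}).
\]
Finally, $\E\|\Pi_\cL(S-I)\|^2=2\ell/n$ and $\E\|S-I\|^2=k(k+1)/n$. Insert~\eqref{eq:oracle}, and
apply Markov's inequality to these two terms, to $\widehat\eps$, and to the limit of $\sqrt nN_n$.
This proves the theorem.
\end{proof}

\end{document}
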